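# The Sample Complexity of Language Identification with Terminal Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study language identification in the limit when each positive example carries one target-dependent label, called a *terminal color*, and ask how many distinct examples suffice in every order of presentation. Mehrotra, Saberi, Velegkas, and Yi (2026) determined when colors can make this number finite for each target. We address its value, and whether it can be made the same for all targets. For every countable collection of infinite languages and every choice of finite palettes, we give an averaging test that determines the attainable bounds, up to a factor $1+\varepsilon$ and an additive $O(\varepsilon^{-2}\log 2j)$ for the $j$-th language. Some loss is unavoidable: for every fixed palette of at least two colors, the worst-case loss for constant bounds is $\Theta(\log j/\log\log j)$. Using Kneser graphs, we also construct a collection that passes the test with two colors and three examples, yet has no uniform bound with any finite palette. Finally, for every fixed palette of at least two colors, it is NP-hard to tell whether two examples suffice or more than any given constant are needed. It follows that, for these palettes, uniform identification has no analogue of the VC or Littlestone dimension. This is unconditional for dimensions with witnesses of bounded size. Unless NP = coNP, it extends to all dimensions that have efficiently verifiable witnesses and respect disjoint unions.

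## 1 Introduction

How much data can an annotation save? In the model of Gold (1967), an adversary enumerates a language from a known countable collection, and a learner must eventually name it. Angluin (1980) characterized when this is possible, and her condition excludes most natural collections. Recent work obtains much stronger results by annotating the examples (Peng et al., 2026; Charikar et al., 2026b). The simplest annotation is a *terminal color*: a single label, attached to each example, that depends on the example and the target. Two such colors make every countable collection of infinite languages identifiable in the limit (Charikar et al., 2026a).

Mehrotra et al. (2026) asked for guarantees that count examples. A learner identifies a collection *non-uniformly* if it is correct once it has seen a target-dependent number of distinct examples, whichever examples these are. It does so *uniformly* if one number works for all targets. Without colors, they show that uniform identification is governed by the *intersection dimension*, the largest number of strings shared by two languages. With $m\ge2$ colors, they show that non-uniform identification can be arranged exactly when every $m+1$ languages have finite intersection.

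**Why are uniform guarantees harder with colors?** For lists, approximate identification, and negative examples, Mehrotra et al. pass from the non-uniform condition to the uniform one by replacing "finite" with "bounded". They show that this fails for terminal colors. They construct a collection in which any three languages share at most one string, but no finite palette permits uniform identification. Their proof is by averaging. Each string forces many pairs of languages to give it the same color, so some pair agrees on many strings.

This example raises two questions.

- **Q1:** For a given collection and palette, how many examples does the best coloring require? Is averaging the only source of lower bounds?
- **Q2:** Is there a combinatorial dimension that decides whether colors can make a collection uniformly identifiable?

### 1.1 Our Contributions

Throughout, collections are countable and their languages are infinite. Our first result answers **Q1** up to a logarithm. Put weights on pairs of languages. Each string contributes some weight of agreeing pairs however it is colored, and these contributions must fit within the proposed sample bounds. We call this requirement, taken over all weightings, the *averaging test*.

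**Informal Theorem 1** (Sample bounds; see Theorems 3.1 and 3.4)**.** *Attainable bounds $d_1,d_2,\dots$ pass the averaging test. Conversely, if they pass, then bounds $(1+\varepsilon)d_j+O(\varepsilon^{-2}\log 2j)$ are attainable. If a constant bound passes, then $O(\log j/\log\log j)$ is attainable, and this is tight for every fixed palette of at least two colors.*

The test applies to each individual collection and allows the palette to vary with the string. It does not, however, decide uniform identification, since the logarithm is unbounded. One might hope to remove the logarithm by spending a few more colors. Our next result rules this out.

**Informal Theorem 2** (Beyond averaging; see Theorem 3.5)**.** *For every $n$, there is a collection that passes the averaging test with two colors and three examples, and in which any $n$ languages can be identified with two colors and two examples, but which is not uniformly identifiable with any finite palette.*

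We then turn to the complexity of the problem, which leads to a negative answer to **Q2**.

**Informal Theorem 3** (Hardness; see Theorem 3.6)**.** *Fix $m\ge2$ and a constant $D\ge2$. Given the membership table of a finite collection, it is NP-hard to distinguish whether some $m$-coloring permits identification from two examples or none permits it from $D$ examples.*

**Informal Theorem 4** (No dimension; see Theorem 3.7)**.** *Fix $m\ge2$. No dimension with witnesses of bounded size characterizes uniform identification with $m$ colors. Unless NP = coNP, neither does any dimension that has efficiently verifiable witnesses and respects disjoint unions.*

The first part of Informal Theorem 4 also holds when any finite palette may be used. So does the second, under a standard hardness hypothesis for graph coloring (Hypothesis 1). The table shows which criteria decide uniform identification.

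| Criterion | No colors | $m\ge2$ colors | Some finite palette |
|---|---|---|---|
| Averaging test | Yes | No (Thm. 3.4) | No (Thm. 3.5) |
| A dimension with bounded witnesses | Yes | No (Thm. 3.7) | No (Thm. 3.7) |
| A verifiable dimension respecting disjoint unions | Yes | No, unless NP = coNP | The same, under Hypothesis 1 |

**Technical Overview.** A coloring is good if no two languages give the same color to many shared strings. As a warm-up, suppose three languages share $s$ strings and there are two colors. Every string makes some pair agree, so some pair agrees at least $s/3$ times. Choosing the agreeing pair at random for each string nearly matches this. Informal Theorem 1 extends this reasoning with two standard tools, minimax duality and randomized rounding.

The main work is in the lower bounds. Kneser graphs have large chromatic number, although a random cut separates the ends of each edge with probability close to one. We arrange for every pair of languages that shares many strings to behave like an edge of such a graph. Averaging then sees no obstacle, while every actual coloring leaves some of these pairs in agreement. The difficulty is to force the *same* pair to agree many times. We do this by induction. The points of a finite plane serve as languages and its lines as strings, and we hide many copies of the previous construction among the points. There are enough copies that no coloring of the lines can avoid making one of them agree on all its pairs. There are few enough that no two copies share a pair.

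For hardness, we need to force some pairs never to agree, although the problem lets every pair agree a bounded number of times. We replace each language by the cosets of a subspace. This multiplies the shared strings of selected pairs and leaves the other pairs unaffected. The resulting rigid constraints let each string simulate a variable of a constraint satisfaction problem.

### 1.2 Further Related Work

**Limits of dimensions.** Ben-David et al. (2019) and Lechner & Ben-David (2024) show that certain statistical learning problems have no characterizing dimension. Their arguments use set theory and the cofinality of sample complexity functions. Our obstruction is of a different kind, since uniform identification with colors is determined by finite restrictions of the collection.

**Ramsey theory.** A terminal coloring colors the edges of the bipartite membership graph. Uniform identification amounts to avoiding a monochromatic $K_{2,d}$, with two languages and $d$ strings, for some $d$. Locally sparse Ramsey graphs are well studied (Reiher & Rödl, 2023), as are gaps between density and coloring statements (Nešetřil et al., 2024). Theorem 3.5 is in this tradition. The additional feature we need is that the averaging bound stays at most two as the palette and $d$ grow. Placing random structures on the lines of a plane is a technique used by Dudek & Rödl (2010).

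**Rounding and hardness.** Our upper bound uses the rounding method of Raghavan & Thompson (1987), and the rate $\log/\log\log$ is familiar from routing with congestion (Chuzhoy et al., 2007). Lemma A.6 is an elementary gap theorem in the spirit of Barto & Kozik (2022). We credit other ingredients where they are used.

## 2 Preliminaries

Let $\mathcal X=\Sigma^*$ for a finite alphabet $\Sigma$. A *collection* $\mathcal L=\{L_1,L_2,\dots\}$ is a finite or countably infinite family of distinct infinite subsets of $\mathcal X$. We write $V_x=\{j:x\in L_j\}$ and $[m]=\{1,\dots,m\}$.

Each string $x$ has a finite palette $[m(x)]$. When we speak of *$m$ colors*, we mean that $m(x)=m$ for all $x$. A *coloring* $c$ consists of maps $c_x:V_x\to[m(x)]$ and is known to both players. The adversary chooses a target $L_j$ and enumerates it, possibly with repetitions. In round $t$, the identifier receives $(x_t,c_{x_t}(j))$ and outputs an index.

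**Definition 1** (Attainable bounds)**.** *Positive integers $d_1,d_2,\dots$ are* attained *by a coloring if some identifier, on every enumeration of every $L_j$, outputs $j$ whenever it has seen at least $d_j$ distinct examples. They are* attainable *if some coloring attains them. The collection is* uniformly identifiable *if a constant sequence is attainable.*

The *agreement* of two languages is
$$\operatorname{agr}_c(i,j)=\bigl|\{x\in L_i\cap L_j: c_x(i)=c_x(j)\}\bigr|.$$
The following lemma is a quantitative form of the criterion of Mehrotra et al. (2026) for a given coloring.

**Lemma 2.1.** *A coloring $c$ attains $d_1,d_2,\dots$ if and only if $\operatorname{agr}_c(i,j)<\max(d_i,d_j)$ for all $i\ne j$.*

Thus the best uniform bound with $m$ colors is $I_m(\mathcal L)+1$, where
$$I_m(\mathcal L)=\min_c\ \sup_{i\ne j}\ \operatorname{agr}_c(i,j).$$
In particular, $I_1$ is the intersection dimension.

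Our constructions are assembled from finite pieces. A *system* consists of finitely many languages, finitely many strings, and an arbitrary membership relation between them. Colorings and $I_m$ are defined as before. A *restriction* of a collection or system is the system induced by finitely many of its languages and strings.

The *sum* $\bigoplus_n A_n$ of countably many systems is the collection obtained by encoding them on disjoint sets of strings and giving each language infinitely many private strings. Private strings create no agreements, so $I_m(\bigoplus_nA_n)=\sup_nI_m(A_n)$.

## 3 Our Results

### 3.1 Characterization of Sample Bounds up to a Logarithm

A *weighting* $w$ assigns nonnegative weights $w_{ij}$ to unordered pairs of indices, with finitely many nonzero weights. The *unavoidable cost* of a string $x$ is
$$u_x(w)=\min_{f:V_x\to[m(x)]}\ \sum_{\{i,j\}\subseteq V_x:\ f(i)=f(j)}w_{ij}.$$
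This quantity concerns one string at a time.

**Definition 2** (Averaging test)**.** *Positive integers $d_1,d_2,\dots$* pass the averaging test *if every weighting $w$ satisfies*
$$\sum_{x}u_x(w)\le\sum_{i<j}w_{ij}\bigl(\max(d_i,d_j)-1\bigr).$$

For $m$ colors, let $\rho_m$ be the supremum of $\sum_xu_x(w)$ over weightings of total weight one. The constant bound $d$ passes exactly when $d\ge\rho_m+1$. Note that $\rho_1=I_1$.

Our first result, proved in Appendix A.1, shows that the test is nearly sufficient.

**Theorem 3.1** (Characterization of sample bounds)**.** *Fix a collection and finite palettes.*

1. *Every attainable sequence passes the averaging test.*
2. *If $d_1,d_2,\dots$ passes, then for every $\varepsilon\in(0,1]$ the following sequence is attainable:*
$$d_j'=\bigl\lceil\max\{(1+\varepsilon)d_j,\ 18\varepsilon^{-2}\ln(2j)\}\bigr\rceil.$$
3. *If the constant $d$ passes, then a sequence $d'_j=O_d(\log j/\log\log j)$ is attainable.*

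For $N$ languages, this gives $\rho_m\le I_m\le(1+\varepsilon)\rho_m+O(\varepsilon^{-2}\log 2N)$.

**Example 3.2.** In Proposition 3.11 of Mehrotra et al. (2026), the languages are the points of $\mathbb F_p^2$, and the shared strings are the polynomials of degree at most two passing through them. Their counting argument gives $\rho_m\ge p/m-1$. Two languages share at most $p$ strings, so uniformly random colors give $\rho_m\le p/m$. For fixed $m$, the optimal number of examples is therefore $(1+o(1))p/m$.

For two colors, one extra bit per example also makes the guarantee algorithmic.

**Proposition 3.3.** *There is a randomized polynomial-time algorithm with the following property. Given $\varepsilon\in(0,1]$ and a system $A$ with $N$ languages, it outputs, with probability at least $1/2$, a four-coloring in which every agreement is less than $\max\{(1+\varepsilon)(I_2(A)+1),\,18\varepsilon^{-2}\ln(2N)\}$.*

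### 3.2 Obstructions Beyond Averaging

Part 3 of Theorem 3.1 cannot be improved. The proof is in Appendix A.3.

**Theorem 3.4.** *For every $m\ge2$, there are a constant $\gamma>0$ and a collection with $\rho_m\le1$ such that every sequence attainable with $m$ colors satisfies $d_j\ge\gamma\log j/\log\log j$ for infinitely many $j$.*

This construction exploits the exact size of the palette. The next one, proved in Appendix A.2, withstands any finite enlargement of it.

**Theorem 3.5.** *For all integers $M,t,n\ge2$, there is a system $A$ such that:*

1. *$I_M(A)=I_1(A)=t$.*
2. *$\rho_2(A)\le2$.*
3. *Every restriction $A'$ of $A$ with at most $n$ languages has $I_2(A')\le1$.*

*Consequently, for every $n$ there is a collection that satisfies (2) and (3) but is not uniformly identifiable with any finite number of colors.*

By (1), using $M$ colors does not save a single example. Yet both averaging and inspection of small subcollections suggest that two colors should reduce the bound to at most three.

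### 3.3 Hardness of Uniform Identification with Colors

Our hardness result for a fixed palette is unconditional. To compare different palettes, we use the following statement.

**Hypothesis 1.** *For every constant $C\ge3$, it is NP-hard to distinguish 3-colorable graphs from graphs that are not $C$-colorable.*

Guruswami & Sandeep (2020) derive this from the 2-to-1 conjecture with perfect completeness, and a recent preprint announces a proof of that conjecture (OpenAI, 2026). We keep it as an explicit hypothesis.

**Theorem 3.6.** *Fix an integer $D\ge1$. The input below is a system $A$, given by its membership table.*

1. *For every $m\ge2$, it is NP-hard to distinguish $I_m(A)\le1$ from $I_m(A)>D$.*
2. *Under Hypothesis 1, for every $M\ge3$ it is NP-hard to distinguish $I_3(A)\le1$ from $I_M(A)>D$.*

The proof is in Appendix A.3. It matters for the next section that the bound in the easy case does not grow with $D$ or $M$.

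### 3.4 Impossibility of a Combinatorial Dimension

The familiar dimensions of learning theory are large when the class contains a suitable finite pattern, such as a shattered set. We take this as the definition.

**Definition 3** (Dimension)**.** *A* dimension *is a sequence $\mathcal W_1,\mathcal W_2,\dots$ of isomorphism-closed sets of systems, called* witnesses*, such that every member of $\mathcal W_{k+1}$ has a restriction in $\mathcal W_k$. Its value on a collection or system is the supremum of those $k$ for which some restriction lies in $\mathcal W_k$, or zero if there is none. A dimension:*

- *is* bounded *if, for each $k$, the members of $\mathcal W_k$ have a bounded number of languages;*
- *is* verifiable *if, for each $k$, membership in $\mathcal W_k$ is in NP;*
- respects sums *if a sum of systems has finite dimension whenever the summands have a common finite bound on their dimensions;*
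- characterizes *a class of collections if it is finite on exactly the collections in that class.*

The VC, Littlestone, and intersection dimensions are bounded, are verifiable, and respect sums. We do not require any quantitative relation between a dimension and the number of examples.

Let $\mathcal U_m$ be the class of collections that are uniformly identifiable with $m$ colors, and let $\mathcal U_\infty=\bigcup_m\mathcal U_m$. The intersection dimension characterizes $\mathcal U_1$. A second color changes the situation.

**Theorem 3.7** (No dimension)**.**

1. *No bounded dimension characterizes $\mathcal U_m$, for any $2\le m\le\infty$.*
2. *Unless NP = coNP, no verifiable dimension that respects sums characterizes $\mathcal U_m$, for any finite $m\ge2$.*
3. *Under Hypothesis 1, statement (2) also holds for $m=\infty$.*

The proof is in Appendix A.4. Both assumptions on the dimension in (2) are needed. By compactness, the tautological choice $\mathcal W_k=\{A:I_m(A)\ge k\}$ characterizes $\mathcal U_m$, and it respects sums. Padding each witness with enough irrelevant strings to allow exhaustive search gives a verifiable dimension that also characterizes $\mathcal U_m$.

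## 4 Conclusion

For countable collections of infinite languages, averaging determines the sample complexity of identification with terminal colors up to a factor $1+\varepsilon$ and a logarithmic term (Theorem 3.1). Uniform identification depends on what that term hides. It can fail for reasons invisible to averaging and to small subcollections (Theorem 3.5), and it has no dimension in the senses of Theorem 3.7.

Two questions remain open. We do not know whether part 2 of Theorem 3.6 holds with two colors in place of three. Also, the systems in Theorem 3.5 are very large, so we do not know how far a constant number of extra colors can reduce the logarithmic term.

## A Full Results and Proofs

We use the following Chernoff bounds for a finite or countable sum $X$ of independent indicators with finite mean $\mu$:

- $\Pr[X\le\mu/2]\le e^{-\mu/8}$;
- $\Pr[X\ge t]\le e^{-\varepsilon^2t/6}$ if $\varepsilon\in(0,1]$ and $t\ge(1+\varepsilon)\mu$;
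- $\Pr[X\ge t]\le(e\mu/t)^t$ if $t>\mu$.

### A.1 Proofs for the Averaging Test

*Proof of Lemma 2.1.* Suppose $L_i$ and $L_j$ agree on $\max(d_i,d_j)$ strings. The adversary presents these first. The colored sequence extends to an enumeration of either language, so the identifier would have to output both indices.

Conversely, suppose the inequalities hold. For any colored sample with $s$ distinct strings, at most one consistent language $L_j$ has $d_j\le s$. The identifier outputs its index if it exists, and guesses arbitrarily otherwise. □

We next show that the averaging test describes exactly what random colorings achieve in expectation.

**Lemma A.1.** *Let $b_{ij}\ge0$ be real numbers. The following are equivalent.*

1. *$\sum_xu_x(w)\le\sum_{i<j}w_{ij}b_{ij}$ for every weighting $w$.*
2. *There is a random coloring with $\mathbb E\operatorname{agr}_c(i,j)\le b_{ij}$ for all $i<j$.*

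*In (2), the maps $c_x$ may be taken independent.*

*Proof.* Every coloring satisfies $\sum_xu_x(w)\le\sum_{i<j}w_{ij}\operatorname{agr}_c(i,j)$. Taking expectations shows that (2) implies (1).

Assume (1), and fix an ordering of the strings. For $n\ge2$, consider the following finite zero-sum game. The minimizer colors the first $n$ strings in the languages of index at most $n$. The maximizer chooses a pair $i<j\le n$. The payoff is the agreement of that pair on those strings, minus $b_{ij}$.

A mixed strategy of the maximizer is a weighting $w$. The minimizer can respond optimally on each string separately, and by (1) this gives a payoff of at most zero. By the minimax theorem, some random coloring has expected payoff at most zero against every pair.

Let $\Delta_x$ be the space of Borel probability measures on $[m(x)]^{V_x}$, which is compact in the weak topology. Let $F_n\subseteq\prod_x\Delta_x$ consist of the points for which each pair $i<j\le n$ has expected agreement at most $b_{ij}$ on the first $n$ strings. The sets $F_n$ are closed and decreasing. They are nonempty, as we see by taking the marginals of the strategy above and using color 1 elsewhere.

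By compactness, the sets $F_n$ have a common point. Sampling the maps $c_x$ independently from its coordinates gives (2), by monotone convergence. □

*Proof of Theorem 3.1.* Set $b_{ij}=\max(d_i,d_j)-1$.

*Part 1 (Necessity):* By Lemma 2.1, a coloring that attains the bounds satisfies condition (2) of Lemma A.1. Hence the bounds pass the test.

*Part 2 (Sufficiency):* Take the independent random coloring from Lemma A.1. For $i<j$, let $t=\max(d_i',d_j')$. Then $t\ge(1+\varepsilon)b_{ij}$ and $t\ge18\varepsilon^{-2}\ln(2j)$, so
$$\Pr[\operatorname{agr}_c(i,j)\ge t]\le e^{-\varepsilon^2t/6}\le(2j)^{-3}.$$
Since $\sum_j(j-1)(2j)^{-3}<1$, some coloring avoids all these events. It attains $d'$ by Lemma 2.1.

*Part 3 (Constant bounds):* Let $\lambda=\ln(j+15)$ and $d_j'=\lceil C\lambda/\ln\lambda\rceil$, where $C=\max\{(ed)^2,24\}$. Then
$$\ln\frac{d'_j}{ed}\ge\tfrac12\ln d'_j\ge\tfrac14\ln\lambda.$$
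For $i<j$, it follows that
$$\Pr[\operatorname{agr}_c(i,j)\ge d_j']\le(ed/d_j')^{d_j'}\le e^{-C\lambda/4}\le(2j)^{-3}.$$
We conclude as in Part 2. □

*Proof of Proposition 3.3.* We use the hyperplane rounding of Goemans & Williamson (1995) and Karger et al. (1998). Consider the semidefinite program that chooses unit vectors $v_{x,i}$, for $i\in V_x$, to minimize
$$\max_{i<j}\ \sum_{x:\ i,j\in V_x}\tfrac14\|v_{x,i}+v_{x,j}\|^2.$$
A two-coloring gives a solution with values $\pm1$, so the optimum is at most $I_2(A)$. In polynomial time, we can find a solution of value at most $I_2(A)+1$.

For each string independently, draw two random hyperplanes through the origin, and color each vector by its two signs. Vectors at angle $\theta$ receive the same color with probability
$$(1-\theta/\pi)^2\le\cos^2(\theta/2)=\tfrac14\|v_{x,i}+v_{x,j}\|^2.$$
The inequality follows from the concavity of $\cos(\theta/2)$ on $[0,\pi]$. Thus every expected agreement is at most $I_2(A)+1$. Each pair violates the claimed bound with probability at most $(2N)^{-3}$, and a union bound finishes the proof. □

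### A.2 Proofs for the Obstruction to Every Finite Palette

Fix $M$ and a graph $H$ with $h$ vertices that is not $M$-colorable. Suppose that, for each string $x$ of a system, each language containing $x$ is given a *role* in $V(H)$. A language may have different roles in different strings. We say that $x$ *guards* two languages containing it if their roles in $x$ are adjacent in $H$.

An *$H$-system* is a system with roles in which every pair of languages is guarded by all but at most one of its shared strings.

**Proposition A.2.** *For every $t\ge0$, there is an $H$-system in which any two languages share at most $t$ strings, and in which every $M$-coloring has a pair with agreement $t$.*

The induction step uses the affine plane over $\mathbb F_q$, where $q$ is a large prime. We regard its $N=q^2$ points as languages and its $q^2+q$ lines as strings. Every two points lie on exactly one line.

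Given roles, let $\Gamma$ be the graph of the pairs of points that are guarded by their line. Given also an $M$-coloring $c$ of this system, let $B_c\subseteq\Gamma$ consist of the guarded pairs that receive equal colors on their line.

**Lemma A.3.** *For every $k$ there is $\gamma=\gamma(H,M,k)>0$ with the following property. For all large primes $q$, roles can be chosen so that every graph $B_c$ contains at least $\gamma N^k$ ordered $k$-cliques.*

*Proof.* Choose all roles independently and uniformly.

*Part 1 (Every large set contains many edges):* Fix $\eta\in(0,1]$ and a set $U$ of at least $\eta N$ points. Call a line *rich* if it contains at least $\eta q/2$ points of $U$. Each parallel class partitions $U$ among $q$ lines of $q$ points each, so it has at least $\eta q/2$ rich lines. Hence there are at least $\eta q^2/2$ rich lines in total.

Call a rich line *balanced* if every role is held by at least $\eta q/(4h)$ of its points in $U$. Each rich line is unbalanced with probability at most $he^{-\eta q/(16h)}$, independently of the others. We take a union bound over sets $U$ and sets of lines. For large $q$, the probability that some $U$ has at least $\eta q^2/4$ unbalanced rich lines is at most
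$$2^{q^2}\cdot2^{q^2+q}\cdot\bigl(he^{-\eta q/(16h)}\bigr)^{\eta q^2/4}=o(1).$$
So, with probability $1-o(1)$, every such $U$ has at least $\eta q^2/4$ balanced lines.

Now fix any coloring $c$. On a balanced line, give each role the most frequent color among the points of $U$ that hold it. Since $H$ is not $M$-colorable, two adjacent roles receive the same color. This line therefore contains at least $(\eta q/(4hM))^2$ edges of $B_c$ inside $U$. Different lines contain different pairs, so $U$ contains at least $\beta(\eta)N^2$ edges of $B_c$, where
$$\beta(\eta)=\frac{\eta^3}{64h^2M^2}.$$

*Part 2 (Counting cliques):* Let $\eta_0=1$ and $\eta_{i+1}=\beta(\eta_i)$. Fix roles for which Part 1 holds for all of $\eta_0,\dots,\eta_{k-1}$.

If $i<k$ and $|U|\ge\eta_iN$, then the degrees of $B_c$ inside $U$ sum to at least $2\eta_{i+1}N^2$. Hence at least $\eta_{i+1}N$ points of $U$ have at least $\eta_{i+1}N$ neighbors in $U$. Starting with the whole plane, choose such a point, replace $U$ by its neighborhood in $U$, and repeat until $k$ points are chosen. This produces at least $\eta_1\cdots\eta_kN^k$ ordered cliques. □

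*Proof of Proposition A.2.* For $t=0$, take two languages and no strings. Suppose that $A$ works for $t$ and has $k$ languages. Take a large plane with roles as in Lemma A.3.

*Part 1 (Choosing where to place copies):* Draw $s=\lceil N^{7/4}\rceil$ ordered $k$-tuples of points, independently and uniformly. For a fixed $c$, the probability that fewer than $\gamma s/2$ of them are cliques of $B_c$ is at most $e^{-\gamma s/8}$. There are only
$$M^{q(q^2+q)}=e^{O(N^{3/2})}$$
colorings $c$. So, with probability $1-o(1)$, every $B_c$ has at least $\gamma s/2$ of the sampled tuples as cliques.

Two sampled tuples share at least two points with probability at most $k^4/N^2$. The expected number of such pairs of tuples is $O(s^2/N^2)=o(s)$. By Markov's inequality, there are fewer than $\gamma s/4$ of them with probability $1-o(1)$.

Fix a sample with both properties. Delete one tuple from each such pair, and delete every tuple that is not a $k$-clique of $\Gamma$. Any two remaining tuples share at most one point. For every $c$, some remaining tuple is a clique of $B_c$.

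*Part 2 (The new system):* Keep the points and lines. On each remaining tuple, place a copy of $A$ with fresh strings and the roles inherited from $A$.

A pair of points lies in at most one copy. If it lies in none, it shares only its line. Otherwise, it shares its line, which guards it, and at most $t$ strings of the copy, of which all but at most one guard it. So the result is an $H$-system in which pairs share at most $t+1$ strings.

Consider any $M$-coloring of it, and let $c$ be its restriction to the lines. Some copy of $A$ sits on a clique of $B_c$. By induction, two languages of that copy agree on $t$ of its strings. They also agree on their line, for a total of $t+1$. □

*Proof of Theorem 3.5.* Let $H$ be the Kneser graph whose vertices are the $r$-subsets of $[2r+M]$, with disjoint sets adjacent. Its chromatic number is $M+2$ (Lovász, 1978). Choose $r$ so that
$$\delta:=\frac{M}{2r+M}\le\frac1{tn^2}.$$
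Let $A$ be the $H$-system from Proposition A.2. Then $t\le I_M(A)\le I_1(A)\le t$, which is (1).

Choose $a\in[2r+M]$ uniformly. In each string, color each language according to whether its role contains $a$. Two adjacent roles receive the same color only if neither contains $a$, which has probability $\delta$. Every pair therefore has expected agreement at most $1+t\delta\le2$. Lemma A.1 gives (2).

Among any $n$ languages, there are at most $t\binom n2$ choices of a pair and a string guarding it. Since $t\binom n2\delta<1$, some value of $a$ separates all of them. Each pair can then agree only on its one unguarded string. This proves (3).

Finally, fix $n$ and take the sum of these systems for $M=t=2,3,\dots$. Different summands share no strings, so the colorings above combine to give (2) and (3) for the sum. For any $m$, the summands with $t\ge m$ have $I_m=t$, so the sum has $I_m=\infty$. □

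### A.3 Proofs for the Logarithmic Gap and Hardness

We begin with the construction that forces selected pairs never to agree. Let $A$ be a system with $n_0$ languages, and give each language $a$ a subspace $W_a\subseteq\mathbb F_p^r$. Call a pair of distinct languages *hard* if $W_a\cap W_b\ne\{0\}$. Call a coloring *proper* if every hard pair has agreement zero.

The *lift* $\widetilde A$ has a string $(x,y)$ for every string $x$ of $A$ and every $y\in\mathbb F_p^r$. It has a language $(a,C)$ for every language $a$ of $A$ and every coset $C$ of $W_a$. The language $(a,C)$ contains $(x,y)$ exactly when $a$ contains $x$ and $y\in C$.

**Lemma A.4** (Lifting)**.**

1. *Let $c$ be a proper coloring of $A$, and give $(x,y)$ the color $c_x(a)$ in $(a,C)$. For $a\ne b$, the agreement of $(a,C)$ and $(b,C')$ is at most $\operatorname{agr}_c(a,b)$. Distinct languages over the same $a$ are disjoint.*
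2. *If $p>Dn_0^2$ and $I_M(\widetilde A)\le D$, then $A$ has a proper $M$-coloring with all agreements at most $D$.*

*Proof.* Distinct cosets of one subspace are disjoint. If $\{a,b\}$ is not hard, then $|C\cap C'|\le1$. If it is hard, then its colors differ on every shared string. This proves (1).

For (2), fix an $M$-coloring of $\widetilde A$ with agreements at most $D$. Each $y$ defines a coloring $c^y$ of $A$, where $c^y_x(a)$ is the color of $(x,y)$ in $(a,y+W_a)$. All agreements of $c^y$ are at most $D$.

Consider a hard pair $\{a,b\}$ and a nonzero $v\in W_a\cap W_b$. As $y$ moves along a line with direction $v$, the languages $(a,y+W_a)$ and $(b,y+W_b)$ do not change. So at most $D$ of the $p$ points on that line have $\operatorname{agr}_{c^y}(a,b)>0$. For a uniformly random $y$, the coloring $c^y$ is therefore improper with probability at most $n_0^2D/p<1$. □

**Choice instances.** A *choice instance* of arity $K\ge2$ consists of variables, a finite set $E$ of values, and constraints. A constraint is a set of $K$ pairs $(z,e)$, with distinct variables $z$ and with values $e\in E$. Its *load* under an assignment $\alpha$ is the number of its pairs with $\alpha(z)=e$. The instance is:

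- *light* if some assignment gives every constraint load at most one;
- *heavy* if every assignment gives some constraint load $K$;
- *linear* if any two constraints share at most one variable.

Fix $m\ge2$, and let $G$ be the join of an odd cycle with a clique on $m-2$ vertices. This graph is not $m$-colorable. However, for each edge $e$ it has an $m$-coloring in which $e$ is the only monochromatic edge. If $e$ is on the cycle, two-color the remaining path. If $e$ is in the clique, give its ends one color and use three other colors on the cycle. If $e$ joins the clique to the cycle, give its ends one color and two-color the rest of the cycle.

We use $E=E(G)$ as the set of values and write $R=|E|$.

**Lemma A.5** (Simulation)**.** *Given a linear choice instance over $E(G)$ with $n$ variables and $T\ge1$ constraints of arity $K$, one can construct a system $\widetilde A$, in time polynomial in $n,T,R,K$, with the following properties.*

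1. *Each assignment $\alpha$ defines an $m$-coloring of $\widetilde A$. For each pair of languages, either its agreement is at most one for all $\alpha$, or there is a fixed constraint whose load bounds its agreement for all $\alpha$.*
2. *If the instance is heavy, then $I_m(\widetilde A)\ge K$.*

*Proof.* We build a base system $A$ with one string for each variable, and then lift it.

*Part 1 (Languages):* There are three kinds of languages.

- For each variable $z$ and vertex $v$ of $G$, the string $z$ lies in a *wire* of $T$ new languages $(z,v,\tau)$, one for each constraint $\tau$. We order the wire and *link* consecutive languages.
- Each constraint $\tau$ has two *ports* $\tau^0$ and $\tau^1$, which contain exactly the strings of its $K$ variables. If $(z,e)\in\tau$ and $e=v_0v_1$, we link $\tau^i$ to $(z,v_i,\tau)$ in the string $z$, for $i=0,1$.
- Each link between $a$ and $b$ in $z$ has $m-1$ new *helpers*, which contain only the string $z$. The helpers together with $a$ form one *group*, and the helpers together with $b$ form another.

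*Part 2 (Subspaces):* Give each group a *key*, held by all its members. The $K$ groups containing a given port use the same key, and otherwise all keys are distinct. A port holds one key, a helper holds two, and a wire language holds at most three. A port has only one group in each of its strings. Hence two languages containing a string $z$ share a key exactly when they belong to a common group in $z$.

Let $n_0$ be the number of languages, and choose a prime $p$ with $3Kn_0^2<p\le6Kn_0^2$. Identify the keys with distinct elements $\kappa\in\mathbb F_p$. Let $W_a\subseteq\mathbb F_p^6$ be spanned by the vectors $(1,\kappa,\dots,\kappa^5)$ for the keys $\kappa$ held by $a$. Any six such vectors are independent, so a pair is hard exactly when it shares a key. The lift $\widetilde A$ has polynomial size.

*Part 3 (From assignments to colorings):* Given $\alpha$ and a variable $z$, take an $m$-coloring of $G$ whose only monochromatic edge is $\alpha(z)$. In the string $z$, give the color of $v$ to the wire of $v$ and to the ports linked to that wire. Give the helpers of each link the other $m-1$ colors.

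This coloring is proper, and the agreement of $\tau^0$ and $\tau^1$ equals the load of $\tau$. Every other pair shares at most one string, because only ports contain several strings and the instance is linear. Lemma A.4(1) gives (1).

*Part 4 (From colorings to assignments):* Suppose $I_m(\widetilde A)\le K-1$. By Lemma A.4(2), the system $A$ has a proper $m$-coloring with agreements at most $K-1$. Each group uses all $m$ colors, so the two ends of every link have the same color.

The wires in $z$ thus define an $m$-coloring of $G$. Let $\alpha(z)$ be one of its monochromatic edges. Whenever $(z,\alpha(z))\in\tau$, the ports of $\tau$ agree on $z$. Every load is therefore at most $K-1$, and the instance is not heavy. □

*Proof of Theorem 3.4.* For each $K\ge3$, choose $G$ with $K\le R=O_m(K)$. We first construct a heavy linear instance of size $K^{O_m(K)}$.

On $n$ variables, draw $T=\lceil8R^Kn\ln(4R)\rceil$ independent constraints, each with a uniformly random set of $K$ variables and uniformly random values. For a fixed assignment, the number of constraints of load $K$ has mean at least $8n\ln(4R)$. It is less than $4n$ with probability at most $(4R)^{-n}$. So, with probability at least $3/4$, each of the $R^n$ assignments gives load $K$ to at least $4n$ constraints.

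Two constraints share at least two variables with probability at most $K^4/n^2$. The expected number of such pairs is at most
$$Z=\bigl(9R^K\ln(4R)\bigr)^2K^4.$$
Take $n=\lceil Z\rceil$. With probability at least $1/2$, there are at most $2n$ such pairs. Fix an outcome with both properties and delete one constraint from each pair. The resulting instance is heavy and linear.

Let $A_K$ be the system given by Lemma A.5. It has $K^{O_m(K)}$ languages, and $I_m(A_K)\ge K$. Under a uniformly random assignment, each constraint has expected load $K/R\le1$. Hence every pair of languages has expected agreement at most one. By Lemma A.1, the collection $\bigoplus_KA_K$ has $\rho_m\le1$.

List its languages in order of $K$. For every attainable sequence, Lemma 2.1 shows that each $A_K$ contains a language $L_j$ with $d_j>K$. Since $j\le K^{O_m(K)}$, we have $K=\Omega_m(\log j/\log\log j)$ for large $K$. □

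For Theorem 3.6, we need light and heavy instances to be hard to distinguish. We use the following result of Kun (2013), which derandomizes a lemma of Feder & Vardi (1998).

**Sparse incomparability theorem** (Kun, 2013)**.** *Fix a finite relational signature and integers $g$ and $R$. There is a polynomial-time algorithm that transforms a finite structure $\mathbf S$ into a structure $\mathbf S'$ of girth greater than $g$ such that, for every structure $\mathbf T$ with at most $R$ elements, $\mathbf S$ has a homomorphism to $\mathbf T$ if and only if $\mathbf S'$ does.*

We only need $g=2$. In this case, no relational tuple repeats an element, and two relational tuples share at most one element.

**Lemma A.6.** *For all $m,K\ge2$, there is a graph $G$ as above for which it is NP-hard to distinguish light from heavy linear instances of arity $K$ over $E(G)$.*

*Proof.* Let $\mathcal C$ be the set of clauses of a 3-CNF formula, and let $s$ be a constant chosen below. The variables are the tuples in $\mathcal C^s$. A value in $[3]^s$ selects one literal from each clause of a tuple. Two variable–value pairs *clash* if, in some coordinate, they select complementary literals. The constraints are all sets of $K$ pairwise clashing pairs on distinct variables.

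*Part 1 (Satisfiable formulas):* Fix a satisfying truth assignment and always select true literals. No two selected pairs clash, so the instance is light.

*Part 2 (Unsatisfiable formulas):* We start with an observation. For any assignment to $\mathcal C^b$ and any partition of $\mathcal C^b$ into $b$ classes, two variables in one class clash.

To see this, note that for some $j$, every clause occurs as the $j$-th coordinate of a tuple in class $j$. Otherwise, we could choose a missing clause $C_j$ for each $j$, and $(C_1,\dots,C_b)$ would belong to no class. In their $j$-th coordinates, the tuples of this class select a literal from every clause. The formula is unsatisfiable, so two of these literals are complementary.

Now define $s(0,b)=1$ and $s(i+1,b)=b+s(i,b3^b)$. We claim that, for any assignment to $\mathcal C^{s(i,b)}$ and any partition into $b$ classes, some class contains $2^i$ pairwise clashing variables. The case $i=0$ is trivial.

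For the induction step, write each variable as $(y,y')$ with $y\in\mathcal C^b$. Fix $y$, and classify each $y'$ by the class of $(y,y')$ together with the first $b$ coordinates of its value. This gives at most $b3^b$ classes. Applying the induction hypothesis to the remaining coordinates, we obtain a set $Q_y$ of $2^i$ pairwise clashing variables $(y,y')$. They have a common class $\kappa(y)$ and a common initial part $\beta(y)\in[3]^b$ of their values.

Apply the observation to the partition $\kappa$ and the assignment $\beta$. It gives $y_1\ne y_2$ in one class that clash under $\beta$. Every member of $Q_{y_1}$ then clashes with every member of $Q_{y_2}$, so their union proves the claim.

With $s=s(\lceil\log_2K\rceil,1)$, the instance is therefore heavy.

*Part 3 (Values and linearity):* Choose $G$ with at least $3^s$ edges, and fix a surjection $E(G)\to[3]^s$. Replacing each constraint by all its preimages preserves both lightness and heaviness.

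View the resulting instance as a structure $\mathbf S$ with one $K$-ary relation for each $\mathbf e\in E(G)^K$. Define two structures on the domain $E(G)$. In $\mathbf T_1$, relation $\mathbf e$ contains the tuples that match $\mathbf e$ in at most one coordinate. In $\mathbf T_2$, it contains all tuples except $\mathbf e$.

An instance is light exactly when it has a homomorphism to $\mathbf T_1$, and heavy exactly when it has none to $\mathbf T_2$. The sparse incomparability theorem therefore makes the instance linear while preserving both properties. □

*Proof of Theorem 3.6.*

*Part 1 (Fixed palettes):* Apply Lemmas A.6 and A.5 with $K=D+1$. Light instances give $I_m\le1$, and heavy instances give $I_m>D$.

*Part 2 (Different palettes):* Given a graph $F$, form a system with one string, contained in one language for each ordered pair $(u,v)$ of adjacent vertices. Call these languages *arcs*, and let $n_0$ be their number. Choose a polynomially bounded prime $p>\max\{Dn_0^2,|V(F)|\}$, and identify the vertices with distinct elements of $\mathbb F_p$.

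Put $g_v=(1,v,v^2,v^3)$ and $\ell_v=(1,v)$. In the 16-dimensional space $\mathbb F_p^4\otimes\mathbb F_p^2\otimes\mathbb F_p^2$, define
$$W_{(u,v)}=\bigl(g_u\otimes\mathbb F_p^2\otimes\ell_v\bigr)+\bigl(g_v\otimes\ell_u\otimes\mathbb F_p^2\bigr).$$

Two arcs involve at most four vertices, and the corresponding vectors $g_v$ are independent. So the intersection of their subspaces can be computed separately at each common endpoint. If distinct arcs have a common tail or a common head, the summands there meet trivially, since distinct vectors $\ell_v$ are independent. For consecutive arcs $(u,v)$ and $(v,w)$, both subspaces contain $g_v\otimes\ell_u\otimes\ell_w$. Thus the hard pairs are exactly the consecutive arcs. Let $\widetilde A$ be the lift.

If $F$ is 3-colorable, give each arc the color of its tail. This coloring is proper and there is only one string, so $I_3(\widetilde A)\le1$ by Lemma A.4(1).

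Conversely, suppose $I_M(\widetilde A)\le D$. By Lemma A.4(2), the arcs have an $M$-coloring in which consecutive arcs differ. Following Harner & Entringer (1972), label each vertex by the set of colors of its outgoing arcs. The color of $(u,v)$ belongs to the label of $u$ but not to that of $v$. So $F$ is $2^M$-colorable, and Hypothesis 1 with $C=2^M$ completes the proof. □

### A.4 Proof of the Impossibility of a Dimension

*Proof of Theorem 3.7.* Suppose that a dimension characterizes $\mathcal U_m$.

*Part 1 (Bounded dimensions):* Up to isomorphism, there are countably many systems with $I_2\le1$. Their sum belongs to $\mathcal U_m$, so its dimension is less than some integer $k$. In particular, no member of $\mathcal W_k$ has $I_2\le1$.

Let $n\ge2$ bound the number of languages in the members of $\mathcal W_k$, and take the collection from Theorem 3.5. All its restrictions with at most $n$ languages have $I_2\le1$. None of them is in $\mathcal W_k$, so the collection has dimension less than $k$. But it does not belong to $\mathcal U_\infty$, a contradiction.

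*Part 2 (Verifiable dimensions):* Let $m_0=m$ if $m$ is finite, and let $m_0=3$ otherwise. As in Part 1, there is an integer $k$ such that every system with $I_{m_0}\le1$ has dimension less than $k$.

Now take the sum of all systems of dimension less than $k$. Since the dimension respects sums, this collection has finite dimension and belongs to $\mathcal U_m$. Hence there are constants $M\ge m_0$ and $D\ge1$ such that every system of dimension less than $k$ has $I_M\le D$. When $m$ is finite, we may take $M=m$. For every system $A$, we obtain
$$I_{m_0}(A)\le1\ \Longrightarrow\ \dim(A)<k,\qquad\qquad I_M(A)>D\ \Longrightarrow\ \dim(A)\ge k.$$

The statement $\dim(A)\ge k$ has a certificate that can be checked in polynomial time: a restriction of $A$, together with a certificate that it lies in $\mathcal W_k$. Compose this with the reduction of Theorem 3.6, using its first part for finite $m$ and its second part for $m=\infty$. A formula is then unsatisfiable exactly when its image has such a certificate. Therefore NP = coNP, which proves (2) and (3). □
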